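# Nonconvex proximal splitting with persistent errors: sharp guarantees for all limit points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze proximal splitting for $f+g$ when the gradient of $f$ carries errors of size $\epsilon$ that never die out. Sra proved that one limit point is $O(\epsilon)$-stationary, and that all are if the objective values converge. We remove this hypothesis for almost every linear perturbation of the objective. We need only a Lipschitz gradient for $f$, and $g$ may be any lower semicontinuous function with bounded domain. The perturbations for which no exponent above $\alpha<1$ is valid have Hausdorff dimension at most $n-2+2\alpha$, and this bound is attained. If the nonconvexity is confined to two directions, no perturbation is needed, and the worst limiting residual has exact order $1/\log(1/\epsilon)$. With three directions, even vanishing errors can produce nonstationary limit points.

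## 1 Introduction

We consider the composite problem

$$
\text{minimize}\quad \Phi(x):=f(x)+g(x),\qquad x\in\mathbb R^n. \tag{1}
$$

Here $g$ is proper and lower semicontinuous (lsc), and its domain lies in a compact convex set $\mathcal X$ of diameter at most $D$. The function $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathcal X$.

For convex $g$, Sra [2011] introduced NIPS, a forward-backward method that tolerates nonvanishing gradient errors. His main result (Theorem 8 there), which builds on Solodov [1997], provides *one* limit point whose residual is at most a constant times the error level. It covers *all* limit points only if $\Phi(x^k)$ converges, which persistent errors typically prevent. He also asks for an extension to nonconvex $g$.

We determine what holds without this hypothesis. Place (1) in the family of *tilted* problems $\Phi_v=\Phi-\langle v,\cdot\rangle$. Let $R(v,\epsilon)$ be the worst residual at any limit point of any run with error level $\epsilon$. Theorem 8 below proves the following, for convex and nonconvex $g$ alike.

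1. For almost every $v$, we have $R(v,\epsilon)\le K(v)\epsilon$ for all $\epsilon$. The constant $K(\cdot)$ is locally in weak $L^2$.
2. Outside a set of tilts of dimension at most $n-2+2\alpha$, we have $R(v,\epsilon)=O(\epsilon^\beta)$ for some $\beta>\alpha$.
3. Outside an $\mathcal H^{n-2}$-null set of tilts, $R(v,\epsilon)\to0$ as $\epsilon\to0$.
4. If $\Phi$ is nonconvex in at most two directions, then $R(v,\epsilon)\le C/\log(1/\epsilon)$ for every $v$, with $C$ independent of $n$.

Theorem 12 shows that the exponent $2$, the dimension $n-2+2\alpha$, the logarithm, and the number of directions are all optimal.

The closest bounds for all limit points need much more regularity. For $g=0$ and vanishing stepsizes, Tadić and Doucet [2017] obtain $O(\epsilon^{1/2})$ for analytic $f$, and $O(\epsilon^{(p-n)/(2p-2)})$ when $f$ has $p>n$ derivatives. With only a Lipschitz gradient, they place the limit points near the chain-recurrent set, which may contain nonstationary points [Hurley, 1995]. Bolte et al. [2024] obtain a problem-dependent power of $\epsilon$ for subgradient methods on semialgebraic functions. These results need no tilt, but they give no stationarity bound under Sra's assumptions. Inexact methods for nonconvex $g$ are studied by Gu et al. [2016] and Mordukhovich and Pérez-Aros [2026], under summability conditions on the errors.

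Several of our tools are borrowed. The control of objective oscillations by near-critical values follows Tadić and Doucet and Bolte et al., and the covering of such values follows Yomdin [1983]. Tilts are a standard route to generic nondegeneracy [Drusvyatskiy and Lewis, 2011; Drusvyatskiy et al., 2016]. Lemma 7 quantifies the planar Sard theorem of Bates [1993], which has an lsc version due to Azagra et al. [2016]. Our examples use fractal arcs of critical points, an idea of Whitney [1935] and Norton [1989]. To our knowledge, the four estimates above and their sharpness are new.

## 2 The NIPS framework with tilts

**Definition 1 (Proximity operator).** For $\eta>0$, let
$$
\mathscr P^g_\eta(y)=\operatorname*{argmin}_x\big(g(x)+\tfrac1{2\eta}\|x-y\|^2\big).
$$

This set is nonempty. Applied to $\Phi_v$, NIPS starts from any $x^0\in\mathcal X$ and iterates

$$
x^{k+1}\in\mathscr P^g_{\eta_k}\big(x^k-\eta_k(\nabla f(x^k)-v)+\eta_ke^k\big). \tag{2}
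$$

Fix $c\in(0,1)$ and $\ell\ge0$. Positive stepsizes are *admissible* if $\sum_k\eta_k=\infty$ and one of the following holds for all large $k$:

- **(S1)** $g$ is convex and $L\eta_k\le2-c$.
- **(S2)** $g+\frac\ell2\|\cdot\|^2$ is convex and $L\eta_k\le1-c$.
- **(S3)** $\ell\eta_k\ge1$ and $L\eta_k\le1-c$.

Case (S1) contains Sra's setting. Case (S3) places no further condition on $g$.

An *$\epsilon$-run* is a sequence (2) with admissible stepsizes and $\limsup_k\|e^k\|\le\epsilon$. Thus we measure errors by one uniform level, and they may depend arbitrarily on $v$ and on the history.

We write $C$ for constants that depend only on $L,\ell,c,D$, and $C_n$ if they also depend on $n$. Their values may change between occurrences. Closed balls are written $\mathbb B(x,r)$, Lebesgue outer measure is $|\cdot|$, and Hausdorff measure is $\mathcal H^s$.

### 2.1 Convergence analysis

We first need a residual that makes sense for nonconvex $g$. Put $\Lambda=L+\ell$. For $x\in\operatorname{dom}g$, write $w\in\partial\Phi(x)$ if

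$$
\Phi(y)\ge\Phi(x)+\langle w,y-x\rangle-\tfrac\Lambda2\|y-x\|^2\qquad\text{for all }y. \tag{3}
$$

Every such $w$ is a Fréchet subgradient. Define

$$
\sigma_v(x)=\inf\{\|x-y\|+\|w-v\|:\ w\in\partial\Phi(y)\}.
$$

This function is finite, since $\Phi_v$ has a minimizer, and it is 1-Lipschitz. The graph of $\partial\Phi$ is closed by lower semicontinuity, so $\sigma_v(x)=0$ exactly when $v\in\partial\Phi(x)$.

For convex $g$ we have $\partial\Phi=\nabla f+\partial g$. In this case $\sigma_v$ is equivalent on $\mathcal X$ to Sra's residual $\rho_v(x)=x-\mathscr P_1^g(x-\nabla f(x)+v)$:

$$
(2+L)^{-1}\sigma_v\le\|\rho_v\|\le(2+L)\sigma_v .
$$

For the left inequality, take $y=x-\rho_v(x)$ and $w=v+\rho_v(x)+\nabla f(y)-\nabla f(x)$. For the right one, nonexpansivity of $\mathscr P^g_1$ shows that $\rho_v$ is $(2+L)$-Lipschitz and that $\|\rho_v(y)\|\le\|w-v\|$ for $w\in\partial\Phi(y)$.

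The quantities we wish to bound are

$$
R(v,\epsilon)=\sup_{\epsilon\text{-runs}}\ \limsup_k\sigma_v(x^k),\qquad K(v)=\sup_{\epsilon>0}\frac{R(v,\epsilon)}{\epsilon}.
$$

By compactness, $\limsup_k\sigma_v(x^k)$ is the largest residual of a limit point.

**Lemma 2 (One step).** *Let $d^k=x^{k+1}-x^k$ and $r_k=\|d^k\|/\eta_k$. For all large $k$,*

$$
\Phi_v(x^k)-\Phi_v(x^{k+1})\ge\|d^k\|\big(\tfrac c2r_k-\|e^k\|\big), \tag{4}
$$

*and some $w\in\partial\Phi(x^{k+1})$ satisfies $\|w-v\|\le3r_k+\|e^k\|$.*

*Proof.* Put $s=-d^k/\eta_k-\nabla f(x^k)+v+e^k$. Expanding the minimality in (2) gives

$$
g(y)\ge g(x^{k+1})+\langle s,y-x^{k+1}\rangle-\tfrac\tau2\|y-x^{k+1}\|^2\qquad\text{for all }y, \tag{5}
$$

with $\tau=1/\eta_k$. So $s$ is a Fréchet subgradient of $g$. By convexity, (5) then also holds with $\tau=0$ under (S1), and with $\tau=\ell$ under (S2). It therefore holds with $\tau=\ell$ in all three cases.

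Recall that $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ on $\mathcal X$. Hence $w=\nabla f(x^{k+1})+s$ lies in $\partial\Phi(x^{k+1})$, and $\|w-v\|\le(1+L\eta_k)r_k+\|e^k\|$.

The same estimate for $f$, together with (5) at $y=x^k$, yields
$$
\Phi_v(x^k)-\Phi_v(x^{k+1})\ge\big(\tfrac1{\eta_k}-\tfrac{L+\tau}2\big)\|d^k\|^2-\langle e^k,d^k\rangle .
$$
Use $\tau=0$ under (S1), and $\tau=1/\eta_k$ otherwise. ∎

Define the thickened set of near-critical values

$$
\mathcal V(\Phi_v,\delta)=\{\Phi_v(x):\partial\Phi(x)\cap\mathbb B(v,\delta)\ne\emptyset\}+[-\delta^2,\delta^2].
$$

For differentiable $F$, define $\mathcal V(F,\delta)$ likewise, using the points where $\|\nabla F\|\le\delta$. We write $\mathcal V_S(F,\delta)$ when only points of $S$ are used.

**Lemma 3 (Oscillation).** *Let $\epsilon>0$. Along an $\epsilon$-run, the number $\omega=\limsup\Phi_v(x^k)-\liminf\Phi_v(x^k)$ is finite, and*

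$$
\omega\le|\mathcal V(\Phi_v,C\epsilon)|,\qquad\liminf_k\sigma_v(x^k)\le C\epsilon,\qquad\limsup_k\sigma_v(x^k)\le C(\epsilon+\sqrt\omega).
$$

*Proof.* Write $\Phi_k=\Phi_v(x^k)$ and $\sigma_k=\sigma_v(x^k)$. Discard finitely many indices, so that Lemma 2 applies and $\|e^k\|\le2\epsilon$.

If $\Phi_{k+1}>\Phi_k$, then (4) gives $r_k\le4\epsilon/c$ and $\Phi_{k+1}-\Phi_k\le16\epsilon^2/(Lc)$. Also, $\partial\Phi(x^{k+1})$ meets $\mathbb B(v,14\epsilon/c)$. Hence $[\Phi_k,\Phi_{k+1}]\subset\mathcal V(\Phi_v,C\epsilon)$. This set is bounded above by (3), and $\Phi_v$ is bounded below, so $(\Phi_k)$ is bounded. Every level strictly between its lower and upper limits is crossed by an upward step. This proves the first claim.

Next, Lemma 2 gives $\sigma_k\le Ar_k+2\epsilon$ with $A=3+2/L$. Put $\sigma_*=(2+8A/c)\epsilon$. If $\sigma_k\ge\sigma_*$, then $r_k\ge8\epsilon/c$ and $\sigma_k\le(A+1)r_k$, so

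$$
\Phi_k-\Phi_{k+1}\ge\tfrac c4\eta_kr_k^2\ge a\sigma_k\|d^k\|,\qquad a=\tfrac{c}{4(A+1)}. \tag{6}
$$

Since $\sum\eta_k=\infty$, the first inequality forces $\sigma_k<\sigma_*$ infinitely often. This proves the second claim.

Finally, suppose $\sigma_k\ge2\sigma_*$, and let $m>k$ be the first index with $\sigma_m<\sigma_k/2$. As $\sigma_v$ is 1-Lipschitz, $\sum_{k\le j<m}\|d^j\|\ge\sigma_k/2$. Summing (6) gives $a\sigma_k^2/4\le\Phi_k-\Phi_m\le\omega+o(1)$ as $k\to\infty$. ∎

The last two bounds already contain both conclusions of Sra's theorem for a uniform error level. To go further we must estimate $|\mathcal V|$, which we do through a Moreau envelope.

**Lemma 4 (Smooth model).** *Let $P:\mathbb R^n\to\mathbb R^m$ be linear with $\|P\|\le1$. Suppose that, whenever $w\in\partial\Phi(x)$, inequality (3) holds with $\|P(y-x)\|$ in place of $\|y-x\|$. Then there is $\Psi:\mathbb R^m\to\mathbb R$ with $2\Lambda$-Lipschitz gradient and the following properties.*

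*(a) If $w\in\partial\Phi(x)$ and $\|w\|\le\delta$, then $|\Phi(x)-\Psi(Px)|\le D\delta$ and $\|\nabla\Psi(Px)\|\le\sqrt{8\Lambda D\delta}$.*

*(b) If $P=I$, then $z-\nabla\Psi(z)/(2\Lambda)\in\mathcal X$ for all $z$. Moreover, $\Psi_v=\Psi-\langle v,\cdot\rangle$ satisfies $|\mathcal V(\Phi_v,\delta)|\le|\mathcal V(\Psi_v,C\delta)|$ for all $v$ and $\delta$.*

*Proof.* For $y\in\mathcal X$, let $\hat\Phi(y)$ be the supremum of $\Phi(x)+\langle w,y-x\rangle-\frac\Lambda2\|P(y-x)\|^2$ over all pairs with $w\in\partial\Phi(x)$. Then $\hat\Phi$ is lsc and $\hat\Phi+\frac\Lambda2\|P\cdot\|^2$ is convex. Also $\hat\Phi\le\Phi$, with equality wherever $\partial\Phi\ne\emptyset$. Set
$$
\Psi(z)=\min_{y\in\mathcal X}\big(\hat\Phi(y)+\Lambda\|Py-z\|^2\big).
$$
The function $\Psi-\Lambda\|\cdot\|^2$ is an infimum of affine functions, so it is concave. The function
$$
\Psi(z)+\Lambda\|z\|^2=\min_{y\in\mathcal X}\big(\hat\Phi(y)+\tfrac\Lambda2\|Py\|^2+\tfrac\Lambda2\|Py-2z\|^2\big)
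$$
is convex. Hence $\Psi$ has a $2\Lambda$-Lipschitz gradient [Cannarsa and Sinestrari, 2004, Cor. 3.3.8]. Each minimizer $y$ gives a quadratic that touches $\Psi$ from above at $z$, so $\nabla\Psi(z)=2\Lambda(z-Py)$.

For (a), let $y$ be a minimizer at $z=Px$. Both bounds follow from
$$
\Phi(x)\ge\Psi(z)\ge\Phi(x)-D\delta+\tfrac\Lambda2\|Py-z\|^2 .
$$

For (b), the first assertion is the gradient formula. Let $w\in\partial\Phi(x)$ and $z=x+w/(2\Lambda)$. Then
$$
\hat\Phi(y)+\Lambda\|y-z\|^2\ge\Phi(x)+\tfrac{\|w\|^2}{4\Lambda}+\tfrac\Lambda2\|y-x\|^2,
$$
with equality at $y=x$. Therefore $\nabla\Psi(z)=w$ and
$$
\Phi_v(x)=\Psi_v(z)+\frac{\|v\|^2-\|w-v\|^2}{4\Lambda}.
$$
So $\mathcal V(\Phi_v,\delta)$ lies in a translate of $\mathcal V(\Psi_v,C\delta)$. ∎

The choice $P=I$ is always allowed, and $\Psi$ refers to it unless we say otherwise. The set $\mathcal V(\Phi_v,\delta)$ is nonempty, so its measure is at least $2\delta^2$. Lemmas 3 and 4 thus combine as follows.

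**Corollary 5.** *For all $v$ and $\epsilon>0$,*
$$
R(v,\epsilon)^2\le C|\mathcal V(\Phi_v,C\epsilon)|\qquad\text{and}\qquad R(v,\epsilon)^2\le C|\mathcal V(\Psi_v,C\epsilon)|.
$$

Define a measure on tilts by $\mu(A)=|(\nabla\Psi)^{-1}(A)|$. By Lemma 4(b), $(\nabla\Psi)^{-1}(A)\subset\mathcal X+A/(2\Lambda)$. Hence preimages of compact sets are compact, and

$$
\mu(\mathbb B(v,r))\le C_n(1+r)^n. \tag{7}
$$

**Lemma 6 (Counting).** *For all $v$ and $\epsilon>0$, we have $R(v,\epsilon)^2\le C_n\epsilon^{2-n}\mu(\mathbb B(v,C\epsilon))$.*

*Proof.* Let $z_1,\dots,z_N$ be a maximal $\delta$-separated subset of $\{\|\nabla\Psi-v\|\le\delta\}$. The open balls of radius $\delta/2$ around these points are disjoint, and $\|\nabla\Psi-v\|\le(1+\Lambda)\delta$ on them. Thus $N\le C_n\delta^{-n}\mu(\mathbb B(v,(1+\Lambda)\delta))$.

The balls $\mathbb B(z_i,\delta)$ cover the set, and $|\Psi_v-\Psi_v(z_i)|\le(1+\Lambda)\delta^2$ on the $i$th ball. So $|\mathcal V(\Psi_v,\delta)|\le(4+2\Lambda)N\delta^2$. Apply Corollary 5. ∎

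In the plane, Lemma 6 and (7) give only $R=O(1)$. The next lemma gains a logarithm by using many scales at once.

**Lemma 7 (Planar near-critical values).** *Let $S=[0,1]^2$. Let $M(\delta)$ be the supremum of $|\mathcal V_S(F,\delta)|$ over all $F:\mathbb R^2\to\mathbb R$ with 1-Lipschitz gradient. Then $M(\delta)\le C/\log^2(1/\delta)$ for $0<\delta\le1/2$, with an absolute constant $C$.*

*Proof.* The function $M$ is finite and nondecreasing. We show that, for all integers $J$ above an absolute $J_0\ge2$,

$$
M(2^{-2J})\le\max\{M(2^{-J})/8,\ C/J^2\}. \tag{8}
$$

Then $a_J=J^2M(2^{-J})$ satisfies $a_{2J}\le\max\{a_J/2,4C\}$. So $a_J$ is bounded along a doubling sequence, and monotonicity gives the lemma.

Put $h=2^{-J}$, and let $F$ satisfy $m:=|\mathcal V_S(F,h^2)|>\max\{M(h)/8,J^{-2}\}$. We must show that $m\le C/J^2$.

*Step 1: a density under which values are spread out.* Split $S$ into squares $Q$ of side $h$. The rescaling $F(z_0+hz)/h^2$ shows that $|\mathcal V_Q(F,h^2)|\le h^2M(h)$. Partition $\mathcal V_S(F,h^2)$ into Borel sets $V_Q\subset\mathcal V_Q(F,h^2)$. Let $X,Y$ be independent random points whose density on $Q$ is $|V_Q|/(mh^2)$. This density is at most $8$.

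If $V_Q\ne\emptyset$, then $\|\nabla F\|\le2h$ on $Q$, and $V_Q$ lies within $3h^2$ of $F(z)$ for each $z\in Q$. The sets $V_Q$ are disjoint. Hence, for $\lambda\ge4h$ and every $t\in\mathbb R$,

$$
\Pr\big(|F(Y)-t|\le\lambda^2\big)\le\frac{2(\lambda^2+3h^2)}m\le\frac{3\lambda^2}m. \tag{9}
$$

*Step 2: nearby points with different values.* Let $4h\le\lambda\le\sqrt{m/6}$ and $k=\lfloor\sqrt{m/6}/\lambda\rfloor$. Split $S$ into $k^2$ equal squares. By Cauchy–Schwarz, $X$ and $Y$ lie in the same one with probability at least $k^{-2}$. The bound in (9) is at most $k^{-2}/2$. So, with probability at least $k^{-2}/2$,

$$
\|X-Y\|_\infty\le1/k,\qquad|F(X)-F(Y)|>\lambda^2,\qquad\|\nabla F(X)\|\le\lambda/2. \tag{10}
$$

Let $\phi_\lambda=\|\nabla F\|/\lambda$ on $S\cap\{\|\nabla F\|\le\lambda\}$, and let $\phi_\lambda=0$ elsewhere. Under (10), the integral of $\phi_\lambda$ along $[X,Y]$ is at least $\lambda/4$. Indeed, if $\|\nabla F\|\le\lambda$ on the whole segment, the integral is at least $|F(X)-F(Y)|/\lambda$. Otherwise, the first point where $\|\nabla F\|=\lambda$ is preceded by a piece of length $\lambda/2$ on which $\phi_\lambda\ge1/2$.

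*Step 3: summing over scales.* Take expectations and use the density bound:

$$
\frac{\lambda}{8k^2}\le64\int_{\|u\|_\infty\le1/k}\|u\|\int_0^1\!\!\int\phi_\lambda(z+tu)\,dz\,dt\,du\le\frac{256\sqrt2}{k^3}\int\phi_\lambda .
$$

Since $\lambda k\ge\frac12\sqrt{m/6}$, we obtain $\int\phi_\lambda\ge\sqrt m/C$. For large $J$, the interval $[4h,\sqrt{m/6}]$ contains at least $J/2$ powers of two. The sum of $\phi_\lambda$ over these is at most $2$ on $S$, by a geometric series. Thus $J\sqrt m\le C$, which proves (8). ∎

For $0\le\alpha<1$, let $E_\alpha$ be the set of $v$ for which the estimate $R(v,\epsilon)=O(\epsilon^\beta)$, as $\epsilon\to0$, fails for every $\beta>\alpha$. The main result can now be stated.

**Theorem 8 (Convergence).** *Consider (2) under any of (S1)–(S3).*

*(i) For every unit ball $U$ and every $t>0$,*
$$
|\{v\in U:K(v)>t\}|\le C_n/t^2 .
$$
*In particular, $K(v)<\infty$ for almost every $v$. For such $v$ and all $\epsilon\ge0$, every limit point $x^*$ of every $\epsilon$-run satisfies $\sigma_v(x^*)\le K(v)\epsilon$.*

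*(ii) If $n\ge2$, then $\dim_HE_\alpha\le n-2+2\alpha$.*

*(iii) If $n\ge2$, the set of $v$ with $\lim_{\epsilon\to0}R(v,\epsilon)>0$ is $\mathcal H^{n-2}$-null.*

*(iv) Suppose that $n\le2$, or that $\Phi+\frac\Lambda2\|P\cdot\|^2$ is convex for some linear $P:\mathbb R^n\to\mathbb R^2$ with $\|P\|\le1$. Then $R(v,\epsilon)\le C/\log(1/\epsilon)$ for every $v$ and all $0<\epsilon\le1/C$.*

*Proof.* The maximal inequality, covering theorem, and Frostman's lemma used below are in Mattila [1995, Chs. 2 and 8]. Let $\mu_U$ be the restriction of $\mu$ to the ball of radius $2$ concentric with $U$. By (7), its mass is at most $C_n$.

(i) Apply Lemma 6, using (7) for radii above $1$. For $v\in U$ this gives
$$
K(v)^2\le C_n\Big(1+\sup_{r>0}r^{-n}\mu_U(\mathbb B(v,r))\Big).
$$
By the Hardy–Littlewood maximal inequality, the supremum exceeds $s$ on a set of measure at most $C_n/s$. This proves the claim for large $t$. For the remaining $t$, enlarge $C_n$.

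(ii) Fix $\beta>\alpha$ and put $s=n-2+2\beta$. By Lemma 6, each $v\in E_\alpha\cap U$ has arbitrarily small radii $r$ with $\mu_U(\mathbb B(v,r))\ge r^s$. The $5r$-covering theorem selects disjoint such balls, as small as we like, whose fivefold enlargements cover $E_\alpha\cap U$. Their radii satisfy $\sum r_i^s\le C_n$. Hence $\mathcal H^s(E_\alpha\cap U)<\infty$. Let $\beta\downarrow\alpha$.

(iii) Put $m(v)=|\mathcal V(\Psi_v,0)|$. The compact sets $\mathcal V(\Psi_v,\delta)$ decrease to $\mathcal V(\Psi_v,0)$ as $\delta\downarrow0$. By Corollary 5, it therefore suffices to show that $\{m>0\}$ is $\mathcal H^{n-2}$-null.

By compactness, an open set containing $\mathcal V(\Psi_v,0)$ also contains $\mathcal V(\Psi_{v'},0)$ for $v'$ near $v$. So $m$ is upper semicontinuous, and $T=\{v:m(v)\ge\tau,\ \|v\|\le1/\tau\}$ is compact for each $\tau>0$.

Suppose that $\mathcal H^{n-2}(T)>0$. Frostman's lemma gives a nonzero measure $\nu$ on $T$ with $\nu(\mathbb B(v,r))\le r^{n-2}$ for all balls. For $n=2$, take a point mass.

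Split a fixed cube containing $(\nabla\Psi)^{-1}(T)$ dyadically into cubes $Q$ of side $r$, and set
$$
\theta_Q=r^{-2}\sup_{p,q\in Q}\big|\Psi(p)-\Psi(q)-\tfrac12\langle\nabla\Psi(p)+\nabla\Psi(q),p-q\rangle\big|.
$$
The expression inside the bars is the error of the trapezoid rule for $\nabla\Psi$ along $[q,p]$. It is unchanged if an affine map is subtracted from $\nabla\Psi$. Hence $\theta_Q\le C_n$, and $\theta_Q\to0$ when $Q$ shrinks to a point where $\nabla\Psi$ is differentiable. Rademacher's theorem and dominated convergence give $\sum_Q\theta_Qr^n\to0$.

The values of $\Psi_v$ at its critical points in $Q$ lie in an interval of length $\theta_Qr^2$. Such points exist only if $v\in\nabla\Psi(Q)$, a set of diameter at most $C_nr$. Therefore
$$
\tau\,\nu(T)\le\sum_Q\theta_Qr^2\,\nu(\nabla\Psi(Q))\le C_n\sum_Q\theta_Qr^n\to0,
$$
a contradiction.

(iv) Absorb the tilt into $f$, so that $v=0$. If $n\le2$, let $P$ be the inclusion into $\mathbb R^2$. The hypothesis of Lemma 4 then holds trivially. In the other case it holds because Fréchet subgradients of a convex function are convex subgradients.

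Let $\Psi$ be the resulting function on $\mathbb R^2$. The set $P\mathcal X$ lies in a square $z_0+DS$. Put $F(z)=\Psi(z_0+Dz)/(2\Lambda D^2)$, which has a 1-Lipschitz gradient. For $\delta\le1$, Lemma 4(a) gives
$$
\mathcal V(\Phi,\delta)\subset2\Lambda D^2\cdot\mathcal V_S(F,C\sqrt\delta).
$$
Lemma 7 and Corollary 5 finish the proof. ∎

## 3 Scaling up: the incremental variant

Under (S1) or (S2), the constant $K(v)$ does not deteriorate as the stepsizes shrink. This matters for incremental methods, whose error is proportional to the stepsize.

Let $f=\sum_{t=1}^Tf_t$, where each $\nabla f_t$ is $L_0$-Lipschitz and bounded by $G$ on $\mathcal X+\mathbb B(0,1)$. Sra's variant with one proximal step per pass sets $x^{k,1}=x^k$ and

$$
x^{k,t+1}=x^{k,t}-\eta_k\nabla f_t(x^{k,t}),\qquad x^{k+1}\in\mathscr P^g_{\eta_k}(x^{k,T+1}+\eta_kv).
$$

If $\eta_k\le1/(TG)$, induction gives $\|x^{k,t}-x^k\|\le(t-1)G\eta_k$. The method is therefore an instance of (2) with $\|e^k\|\le\frac12T^2L_0G\eta_k$. For admissible stepsizes and almost every $v$, Theorem 8(i) shows that every limit point satisfies

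$$
\sigma_v(x^*)\le\tfrac12K(v)T^2L_0G\,\limsup_k\eta_k .
$$

The components may be reordered arbitrarily in each pass.

## 4 Illustrative examples: the bounds are sharp

In this section $L=1$ and $g$ is the indicator function of a ball $\mathcal X$. All examples thus satisfy Sra's assumptions on the objective. They work for any prescribed admissible stepsizes.

An *$(\epsilon,b)$-trap* of a function $F$ consists of a segment $[p,q]$ and a path $\Gamma$ from $q$ back to $p$, such that:

- $\nabla F(p)=\nabla F(q)=0$, and $-\nabla F$ is a positive multiple of $q-p$ on the open segment;
- $\max_{[p,q]}\|\nabla F\|\ge b$;
- $\|\nabla F\|\le\epsilon$ on $\Gamma$.

The errors can push the iterates up $\Gamma$, after which they slide down the segment.

**Lemma 9 (Cycling).** *Let $\nabla f$ be $\frac12$-Lipschitz. Suppose that $F=f-\langle w,\cdot\rangle$ has an $(\epsilon,b)$-trap with $b\le1$, whose $2$-neighborhood lies in $\mathcal X$. Then, for every $v$,*
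$$
R(v,\epsilon+\|v-w\|)\ge b/2-\|v-w\|.
$$

*Proof.* First let $v=w$. Wait at $q$ until all remaining stepsizes are below $2$. Let $z$ maximize $\|\nabla F\|$ on $[p,q]$. We construct laps $m=1,2,\dots$, where lap $m$ starts within $1/m$ of $q$.

Choose a polygonal path within distance $1/m$ of $\Gamma$, leading from the current point to a point strictly between $p$ and $z$. Follow it with arclength increments $\eta_k/m$, shortening the last one. This takes finitely many steps. The required errors $e^k=\nabla F(x^k)+d^k/\eta_k$ have norm at most $\epsilon+2/m$.

Then use zero errors. On the open segment, $\eta_k\|\nabla F(x)\|<\|x-q\|$. So the iterates move monotonically toward $q$, and they converge to it because $\sum\eta_k=\infty$. At the step that passes $z$,
$$
b\le(1+\eta_k/2)\|\nabla F(x^k)\|\le2\|\nabla F(x^k)\|.
$$
End the lap after this step, once the iterate is within $1/(m+1)$ of $q$.

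The projection onto $\mathcal X$ is never active. We obtain an $\epsilon$-run with a limit point $x^*\in[p,q]$ at which $\|\nabla F(x^*)\|\ge b/2$.

For general $v$, the same sequence is a run with errors $e^k+w-v$. On $\mathbb B(x^*,1)$ we have $\partial\Phi=\{\nabla f\}$. Hence $\sigma_v(x^*)\ge\min\{1,\|\nabla f(x^*)-v\|\}\ge b/2-\|v-w\|$. ∎

We use Whitney's extension theorem in the following form [Stein, 1970, Ch. VI, Thm. 4]. Let $u$ be defined on a compact set, with $|u|\le M$ and $|u(p)-u(q)|\le M\|p-q\|^2$. Then $u$ has an extension to $\mathbb R^n$ whose gradient vanishes on that set. The extension, its gradient, and the Lipschitz constant of its gradient are bounded by $C_nM$.

Below, $\mathbf e_1,\mathbf e_2$ are coordinate vectors.

**Lemma 10 (Building a trap).** *Let $n\ge2$, and let $A\subset\mathbb R^n$ be a compact set of diameter $1$ containing $0$ and $\mathbf e_1$. Suppose some path from $0$ to $\mathbf e_1$ stays within distance $\epsilon\in[0,1]$ of $A$. Let $0<b\le\frac12$, and let $u:A\to\mathbb R$ satisfy*
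$$
u(0)=0,\qquad u(\mathbf e_1)=b^2,\qquad|u(p)-u(q)|\le11\|p-q\|^2 .
$$
*Then there is $F$, with $|F|,\|\nabla F\|,\operatorname{Lip}\nabla F\le C_n$, that has a $(C_n\epsilon,b)$-trap in $\mathbb B(0,4)$.*

*Proof.* Let $\Gamma_0$ be the polygonal path through $0,-\mathbf e_1,-\mathbf e_1-3\mathbf e_2$. Let $\Gamma_1$ be the one through $\mathbf e_1,2\mathbf e_1,2\mathbf e_1-3\mathbf e_2$. Extend $u$ by $0$ on $\Gamma_0$ and by $b^2$ on $\Gamma_1$.

Every $p\in A$ has $0\le p_1\le1$. Hence its nearest points on $\Gamma_0$ and $\Gamma_1$ are $0$ and $\mathbf e_1$, respectively. The two paths are at distance $1$ from each other. So the quadratic bound on $u$ persists. Let $F_0$ be its Whitney extension.

Let $\chi(t)=\int_{-\infty}^t(b-|s-\frac12|)_+\,ds$, which rises from $0$ to $b^2$. Fix a smooth $\zeta$ equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Put
$$
F(x)=\zeta(x_2)F_0(x)+(1-\zeta(x_2))\chi(x_1).
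$$
On $\Gamma_0\cup\Gamma_1$, the functions $F_0$ and $\chi(x_1)$ agree and have zero gradient, so $\nabla F=0$ there. On the given path, $\|\nabla F\|=\|\nabla F_0\|\le C_n\epsilon$. On the line $\{t\mathbf e_1-3\mathbf e_2\}$, we have $\nabla F=\chi'(t)\mathbf e_1$.

The segment of the trap runs along this line from $t=\frac12+b$ to $t=\frac12-b$. The return path continues along the line, follows $\Gamma_0$, the given path, and $\Gamma_1$, and comes back along the line. ∎

**Lemma 11 (Planar traps).** *For each integer $J\ge2$ there is $F_J:\mathbb R^2\to\mathbb R$, with $|F_J|,\|\nabla F_J\|,\operatorname{Lip}\nabla F_J\le C$, that has a $(C2^{-J/2},1/J)$-trap in $\mathbb B(0,4)$.*

*Proof.* We use a Koch–Cesàro curve that nearly fills a triangle. Define $\theta\in(0,\pi/3]$ by $\sin(\theta/2)=1/J$. Let $\Delta\subset\mathbb C$ be the isosceles triangle with base $[0,1]$, base angles $(\pi-\theta)/4$, and apex $z_0$. Then $|z_0|^{-2}=2(1+1/J)$. Write $|z_0|=2^{-\kappa}$, so that $\frac12<\kappa<1$ and $2^{2\kappa-1}=1+1/J$.

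Put $S_0(z)=z_0\bar z$ and $S_1(z)=z_0+(1-z_0)\bar z$. The triangle $S_0\Delta$ has vertices $0,z_0,|z_0|^2$, and $S_1\Delta$ has vertices $z_0,1,1-|z_0|^2$. Both lie in $\Delta$, on opposite sides of $\operatorname{Re}z=\frac12$. They are separated by a wedge of angle $\theta$ at $z_0$. The contraction principle gives a path $\gamma:[0,1]\to\Delta$ from $0$ to $1$ with
$$
\gamma(t/2)=S_0\gamma(t),\qquad\gamma((1+t)/2)=S_1\gamma(t).
$$

Since $|\gamma|\ge\frac12$ on $[\frac12,1]$, self-similarity gives $|\gamma(t)|\ge t^\kappa/2$. Likewise $|1-\gamma(1-t)|\ge t^\kappa/2$. Hence $|\gamma(t)-z_0|\ge|t-\frac12|^\kappa/2$ for all $t$. For $s\le\frac12\le t$, the wedge yields
$$
|\gamma(s)-\gamma(t)|\ge\sin(\theta/2)\big(|\gamma(s)-z_0|+|\gamma(t)-z_0|\big)\ge\frac{|s-t|^\kappa}{2J}.
$$
The outer inequality extends to all $s,t$ by rescaling the smallest dyadic interval containing both. For $|s-t|\ge2^{-J}$, it gives
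$$
|\gamma(s)-\gamma(t)|^2\ge\frac{|s-t|}{4J^2(1+1/J)^J}\ge\frac{|s-t|}{11J^2}.
$$

Apply Lemma 10 to $A=\{\gamma(i2^{-J}):0\le i\le2^J\}$, with $u(\gamma(t))=t/J^2$ and $b=1/J$. For the path, join consecutive points of $A$, which are at distance $|z_0|^J\le2^{-J/2}$. ∎

**Theorem 12 (Sharpness).**

*(a) For each $n\ge2$ there is a single problem for which $\dim_HE_\alpha=n-2+2\alpha$ for all $\alpha\in[0,1)$. For the same problem and all large $t$,*
$$
|\{v\in\mathbb B(0,1):K(v)>t\}|\ge\frac1{C_nt^2\log^4t}.
$$

*(b) On a fixed disc in $\mathbb R^2$, for every small $\epsilon>0$ there is a problem with $R(0,\epsilon)\ge1/(C\log(1/\epsilon))$.*

*(c) For each $n\ge3$ there is a problem, with $f+\frac12(x_1^2+x_2^2+x_3^2)$ convex, such that $R(v,0)>0$ for all $v\in\{0\}^3\times[0,1]^{n-3}$.*

*Proof.* In each part, $\mathcal X$ is a fixed ball large enough for Lemma 9. The constant $a>0$ is chosen small enough that $\nabla f$ is $\frac12$-Lipschitz.

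(a) *Construction.* Start from $[0,1]$. At stage $j\ge1$, remove from each of the $2^{j-1}$ current intervals a central open gap of length $h_j=2^{-j}j^{-2}$. The total length removed is $\pi^2/12<5/6$. So the intervals left after stage $j$ have length between $2^{-j}/6$ and $2^{-j}$, and the limit set $\mathcal C$ has positive measure.

Code the points of $\mathcal C$ by binary digits, with $0$ for left and $1$ for right. The Lipschitz map $y\mapsto|\mathcal C\cap[0,y]|/|\mathcal C|$ sends each point to the number with the same binary digits.

A *stage-$j$ site* is a point $p\in\mathbb R^2$ whose two coordinates are midpoints of stage-$j$ gaps. There are $4^{j-1}$ of them. Put $s_j=h_j/10$ and $w_p=p+5s_j(1,1)$, so the coordinates of $w_p$ are the right endpoints of those gaps.

Fix a smooth cutoff $\xi$ that equals $1$ near $\mathbb B(0,4)$ and is supported in the interior of $\mathbb B(0,5)$. Define
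$$
G_j(y)=\xi(y)\big(F_{2j^2}(y)-\tfrac12\|y\|^2+5y_1+5y_2\big),
$$
$$
\varphi(x)=\tfrac12\|x\|^2+\sum_{j\ge1}\ \sum_{p\text{ of stage }j}s_j^2\,G_j\Big(\frac{x-p}{s_j}\Big).
$$
The summands have disjoint compact supports and uniformly Lipschitz gradients. Their values and gradients tend uniformly to zero with $j$. Hence $\varphi$ has a Lipschitz gradient.

On $\mathbb B(p,4s_j)$ we have
$$
\nabla\varphi(x)=w_p+s_j\nabla F_{2j^2}\big((x-p)/s_j\big).
$$
So, for large $j$, the function $\varphi-\langle w_p,\cdot\rangle$ has a $(2^{-j^2},b_j)$-trap, where $b_j=2^{-j}/(20j^4)$.

Let $f(x,x')=a(\varphi(x)+\frac12\|x'\|^2)$ on $\mathbb R^2\times\mathbb R^{n-2}$, with $a\le1/(1+\sqrt n)$. Consider tilts $v=a(y,v')$ with $v'\in[0,1]^{n-2}$. Apply Lemma 9 with $w=a(w_p,v')$, placing the trap in the plane $x'=v'$. For every site $p$ of large stage $j$, this gives

$$
R(v,2a\epsilon)\ge a(b_j/2-\epsilon)\qquad\text{if }\|y-w_p\|\le\epsilon\text{ and }\epsilon\ge2^{-j^2}. \tag{11}
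$$

*Dimension.* Put $N(j)=\lceil j/\alpha\rceil$ if $\alpha>0$, and $N(j)=j^2$ if $\alpha=0$. Choose positive integers with $j_{m+1}\ge(m+1)N(j_m)$. Let $Y\subset\mathcal C$ consist of the points that, for every $m$, have digit $1$ in place $j_m$ and digit $0$ in places $j_m+1,\dots,N(j_m)$.

The unrestricted places have lower density $\alpha$. A set of numbers obtained by prescribing some binary digits has Hausdorff dimension equal to the lower density of the unrestricted places [Bishop and Peres, 2017, §1.4]. The Lipschitz map above thus gives $\dim_HY\ge\alpha$.

Each $y\in Y\times Y$ lies within $\epsilon_m=2^{1-N(j_m)}$ of $w_p$ for some stage-$j_m$ site $p$. For large $m$ we have $2^{-j_m^2}\le\epsilon_m\le b_{j_m}/4$. Also $b_{j_m}/\epsilon_m^\beta\to\infty$ for every $\beta>\alpha$. By (11),
$$
E_\alpha\supset a\,(Y\times Y\times[0,1]^{n-2}).
$$
Hausdorff dimension is superadditive under products, so $\dim_HE_\alpha\ge n-2+2\alpha$. Theorem 8(ii) gives equality.

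*Tail.* For large $t$, take $j=\lceil2\sqrt{\log_2t}\,\rceil$ and $\epsilon=b_j/(8t)$. Then $\epsilon\ge t^{-4}\ge2^{-j^2}$. By (11), $K(v)\ge2t-\frac12>t$ whenever $y$ lies in a disc $\mathbb B(w_p,\epsilon)$ of stage $j$. The centers are at least $2^{-j}/6$ apart, so these discs are disjoint. Their total area is $4^{j-1}\pi\epsilon^2\ge1/(Cj^8t^2)$. The corresponding tilts lie in $\mathbb B(0,1)$, and $j^8=O(\log^4t)$.

(b) Take $J=\lceil2\log_2(1/\epsilon)\rceil$ and $f=aF_J$. For a small absolute constant $a$, this function has an $(\epsilon,a/J)$-trap. Lemma 9 gives $R(0,\epsilon)\ge a/(2J)$.

(c) There is a curve $\gamma:[0,1]\to\mathbb R^3$ for which $\|\gamma(s)-\gamma(t)\|$ is bounded above and below by positive multiples of $|s-t|^{1/2}$ [Assouad, 1983, §4; see also Wu, 2015]. After a similarity, its image $A$ has diameter $1$, with $\gamma(s_0)=0$ and $\gamma(s_1)=\mathbf e_1$.

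For small $b$, the function $u(\gamma(t))=b^2(t-s_0)/(s_1-s_0)$ satisfies the hypotheses of Lemma 10 with $\epsilon=0$. The resulting $F$ has a $(0,b)$-trap. Put $f(x,x')=aF(x)+\frac14\|x'\|^2$ on $\mathbb R^3\times\mathbb R^{n-3}$. For the tilt $(0,v')$, apply Lemma 9 to the copy of the trap at $x'=2v'$. ∎

Part (c) is an algorithmic form of the phenomenon found by Hurley [1995]. It shows that the restriction in Theorem 8(iv) is necessary.

## 5 Discussion

The hypothesis that the objective values converge can be removed from the NIPS convergence theorem for almost every tilt. The bound remains linear in the error, and convexity of $g$ is not needed. By Theorem 12, some tilts must be excluded, and our bounds on the dimensions of the sets $E_\alpha$ cannot be improved.

Three points remain open. Our constants $C_n$ can be exponential in $n$. The upper and lower bounds on the tail of $K$ differ by a logarithmic factor. Finally, for $n\ge3$ we know only that the largest possible dimension of the set in Theorem 8(iii) lies between $n-3$ and $n-2$.
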